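# On the Generalization Bound for Rank-Based Offline Optimization: A Telescoping Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. (2026) bound the ranking error of a surrogate in offline model-based optimization by its training loss, an empirical Rademacher complexity, a confidence term, and a distribution shift. The usual proof of such a bound combines symmetrization with separate concentration arguments for the generalization gap and for the complexity. We replace these three arguments by one. We turn the complexity into the gap one summand at a time, and control each step by the fact that a variable in an interval of length one has variance at most 1/4. The proof needs no martingale, bounded differences inequality, or union bound. It gives the theorem for dependent training pairs, with the stated constants, at every sample size. For independent pairs it also lowers the constant 3 to $\sqrt2$.

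## 1 Introduction

Offline model-based optimization (MBO) searches for a good design by optimizing a surrogate fitted to past evaluations (Trabucco et al., 2022). The search depends on how the surrogate orders designs, which suggests training it with a ranking loss (Tan et al., 2025). The main theorem of Lyu et al. (2026, Section 3.1) supports this practice. It bounds the probability of misranking a near-optimal design against a suboptimal one, uniformly over a class of surrogates.

The simplest earlier proof that we know for bounds of this kind is the textbook one (Koltchinskii, 2001; Bartlett and Mendelson, 2002; Mohri et al., 2018, Theorem 3.3), which recent expositions still follow (Bandeira et al., 2026). McDiarmid's (1989) inequality takes the generalization gap to its expectation. Symmetrization with a ghost sample takes this to the expected complexity, and McDiarmid's inequality takes that to the empirical complexity. McDiarmid's inequality in turn rests on a martingale decomposition and Hoeffding's lemma. Overlapping pairs are handled by averaging over matchings (Hoeffding, 1963). In this way Clémençon et al. (2008) obtain ranking bounds with the expected complexity, and Bozkurt et al. (2026, Appendix H) treat an empirical complexity averaged over matchings.

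However, this route passes through two expectations that do not occur in the theorem, and the passage costs constants. The proof of Lyu et al. follows it, but its last step substitutes the empirical complexity for the expected one without a concentration argument. For an even number $m$ of observations, the routine repair gives the confidence term $(2+2\sqrt2)\sqrt{\log(2/\delta)/(2m)}$. The theorem claims $3\sqrt{\log(1/\delta)/(2m)}$.

In this work, we compare the gap with the empirical complexity directly.

- We show that one telescoping sum does the work of symmetrization and of both concentration steps (Lemmas 1 and 2).
- We deduce the theorem with its stated constants from the inequalities of Jensen, Markov, and Cauchy–Schwarz (Theorem 1). The sizes $m=3,5,7$ need a short separate check because of rounding.
- We obtain smaller constants for two other ways of sampling pairs by the same argument (Corollary 1).

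The ingredients have precedents. Replacing summands one at a time inside a supremum is familiar from contraction inequalities (Ledoux and Talagrand, 1991), online learning (Rakhlin et al., 2012), and nonlinear symmetrization (Maurer and Pontil, 2019). Chatterjee (2007) bounds the derivative of a moment generating function through conditionally centered terms. Maurer (2012) uses conditional variances under exponential reweighting, extending the usual proof of Hoeffding's lemma. The increment bound for Rademacher averages is of the kind used by Boucheron et al. (2003), and the average over matchings is Hoeffding's. Our contribution is to use the same sum for symmetrization and for concentration.

## 2 Preliminary

We recall the setting of Lyu et al. (2026).

**Problem setting:** An unknown objective $f$ is defined on a design space $\mathcal X$. The dataset $S=\{(x_i,y_i)\}_{i=1}^m$ consists of $m\ge2$ i.i.d. designs with possibly noisy labels. A surrogate $h_\theta$, $\theta\in\Theta$, incurs a loss $\ell_\theta(x,x')$ on a pair in which $x$ should rank first. The basic example is $\ell_\theta(x,x')=\mathbf 1\{h_\theta(x)\le h_\theta(x')\}$. Let $\mathcal F=\{\ell_\theta:\theta\in\Theta\}$. As usual, suprema over $\Theta$ are taken to be measurable.

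**Training pairs:** With $\mathcal P_S=\{(i,j):y_i>y_j\}$, the training loss is
$$
\widehat{\mathcal E}^{\rm rank}_{\rm tr}(\theta)=\frac1{|\mathcal P_S|}\sum_{(i,j)\in\mathcal P_S}\ell_\theta(x_i,x_j).
$$
Labels are almost surely distinct. This is the condition $|\mathcal P_S|\ge m(m-1)/2$ used in the original proof. For $i\ne j$, let $\xi_{ij}=\xi_{ji}$ be the pair formed by $x_i$ and $x_j$, with the higher-labeled design first. Its law is the training pair distribution $Q_{\rm tr}$. We abbreviate $Q=Q_{\rm tr}$ and $Qg=\int g\,dQ$.

**Disjoint pairs:** Put $n=\lfloor m/2\rfloor$. Each permutation $\pi$ of $\{1,\dots,m\}$ gives $n$ disjoint ranked pairs
$$
Z_\pi=\big(\xi_{\pi(1)\pi(2)},\dots,\xi_{\pi(2n-1)\pi(2n)}\big),
$$
whose joint law is $Q^n$. Following the original proof, we evaluate the complexity on $Z=Z_\pi$ for a single $\pi$, chosen independently of $S$.

The original statement leaves the conventions on ties and on $Z$ implicit. Appendix B shows that it is false without them.

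## 3 Theoretical Results

This section states the telescoping argument, the generalization bound, and its variants for other sampling schemes. All proofs are given in Appendix A.

### 3.1 Generalization from One Telescoping Sum

We first define the quantities in the bound.

**Definition 1.** Let $\rho_\varepsilon$ be the distribution of designs whose objective value is within $\varepsilon$ of the optimum, and $\rho_{>\varepsilon}$ that of the remaining designs. With $Q_\varepsilon=\rho_\varepsilon\otimes\rho_{>\varepsilon}$, the ranking error and the distribution shift are
$$
\mathcal E^{\rm rank}_\varepsilon(\theta)=Q_\varepsilon\ell_\theta,
\qquad
\Delta_\varepsilon(\Theta)=\sup_\theta|Q_\varepsilon\ell_\theta-Q\ell_\theta|.
$$

**Definition 2.** For pairs $z=(z_1,\dots,z_n)$ and independent uniform signs $\sigma_i$, the empirical Rademacher complexity is
$$
\hat{\mathfrak R}_z(\mathcal F)=\mathbb E_\sigma\sup_\theta\frac1n\sum_{i=1}^n\sigma_i\ell_\theta(z_i).
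$$

**Assumption 1.** Every $\ell_\theta$ takes values in $[0,1]$.

Next we interpolate between the complexity and the generalization gap.

**Definition 3.** For lists $w,z$ of $n$ pairs and $0\le k\le n$, let
$$
H_k(w,z)=\mathbb E_\sigma\sup_\theta\Big\{\sum_{i\le k}\big(Q\ell_\theta-\ell_\theta(w_i)\big)+\sum_{i>k}2\sigma_i\ell_\theta(z_i)\Big\}.
$$

One endpoint, $A(w):=H_n$, is $n$ times the generalization gap on $w$. The other is $B(z):=H_0=2n\hat{\mathfrak R}_z(\mathcal F)$. We need two facts, each about a single summand.

**Lemma 1.** *Under Assumption 1:*

*(i) as a function of any one coordinate $w_i$ or $z_i$, each $H_k$ takes values in an interval of length 1;*

*(ii) for $1\le k\le n$ and any values of the other coordinates, $\int H_k\,dQ(w_k)\le\int H_{k-1}\,dQ(z_k)$.*

By (ii), each step $H_k-H_{k-1}$ has nonpositive mean. By (i), exponential reweighting raises this mean only slowly. Adding the steps gives the next lemma, in which $A$ and $B$ are evaluated on samples with law $Q^n$.

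**Lemma 2.** *Under Assumption 1, for every $\lambda\ge0$,*
$$
\mathbb E e^{\lambda A}\cdot\mathbb E e^{-\lambda B}\le e^{n\lambda^2/4}.
$$

The Cauchy–Schwarz inequality produces exactly this product, however $Z$ depends on the training data. This leads to the theorem.

**Theorem 1** (stated by Lyu et al., 2026). *Under Assumption 1, let $m\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $\theta\in\Theta$ simultaneously satisfy*
$$
\mathcal E^{\rm rank}_\varepsilon(\theta)\le
\widehat{\mathcal E}^{\rm rank}_{\rm tr}(\theta)
+2\hat{\mathfrak R}_Z(\mathcal F)
+3\sqrt{\frac{\log(1/\delta)}{2m}}
+\Delta_\varepsilon(\Theta).
\tag{1}
$$

**Remark 1.** Lemma 2 could also be assembled from Lemma 1(i), the symmetrization inequality, and two uses of McDiarmid's exponential moment bound. Our proof of Lemma 2 is about as long as a proof of that moment bound alone, and it uses neither result. All that remains of symmetrization is the one-line inequality (2) below. All that remains of concentration is a covariance bound in two variables.

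### 3.2 Other Sampling Schemes

Lyu et al. also speak of drawing the pairs from $Q_{\rm tr}$, and later take $Q_{\rm tr}$ to be a product measure. The argument covers both of these readings.

**Corollary 1.** *Let Assumption 1 hold.*

*(i) Suppose $Q_{\rm tr}=\mu\otimes\nu$. Draw $x_1,\dots,x_m\sim\mu$ and $x'_1,\dots,x'_m\sim\nu$ independently, average the training loss over all $m^2$ pairs $(x_i,x'_j)$, and let $Z=((x_i,x'_i))_{i\le m}$. Then (1) holds with 2 in place of 3.*

*(ii) Suppose $Z$ consists of $m$ independent pairs from an arbitrary $Q_{\rm tr}$, and the training loss is the average over $Z$. Then (1) holds with $\sqrt2$ in place of 3.*

**Remark 2.** In case (ii), McDiarmid's inequality applied to $A-B$ gives the constant 2, even with the increments of Lemma 1(i). The improvement to $\sqrt2$ comes from a cancellation inside each step $H_k-H_{k-1}$.

## 4 Discussion and Future Work

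**Scope.** We prove the one-sided bound that the main theorem asserts. The two-sided uniform convergence lemma of Lyu et al. is neither used nor claimed, and we do not examine their comparison with regression.

**Tied labels.** Ties can be broken by independent random marks. Theorem 1 then applies to the resulting training pairs and their distribution. If tied pairs are discarded, Appendix B shows that $m$ must be replaced by an effective sample size.

**Constants.** We do not know the best constants in Theorem 1 or Corollary 1.

## 5 Conclusion

The generalization bound for rank-based offline MBO follows from one interpolation between the empirical complexity and the generalization gap. Estimating its steps under an exponentially reweighted law replaces symmetrization and both concentration arguments, and recovers the stated constants for dependent pairs.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

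Single out the $i$-th summand of $H_k$. Fix the other coordinates and signs, and let $c(\theta)$ be the sum of the other summands. Both claims are preserved when we average over the fixed signs at the end. Put
$$
u(\xi)=\sup_\theta\{c(\theta)+Q\ell_\theta-\ell_\theta(\xi)\},
\qquad
v_\pm(\xi)=\sup_\theta\{\tfrac12c(\theta)\pm\ell_\theta(\xi)\}.
$$
The supremum in $H_k$, averaged over $\sigma_i$, equals $u(w_i)$ if $i\le k$ and $(v_++v_-)(z_i)$ if $i>k$.

(i) Since $0\le\ell_\theta\le1$, the values of $u$ lie in an interval of length 1. Also $\sup c\le v_++v_-\le\sup c+1$, where the lower bound comes from using the same $\theta$ in both suprema.

(ii) For $i=k$, the function $c$ is the same in $H_k$ and $H_{k-1}$. Write $c+Q\ell_\theta-\ell_\theta(\xi)=Q(\tfrac12c+\ell_\theta)+(\tfrac12c-\ell_\theta(\xi))$. This gives
$$
u(\xi)\le Qv_++v_-(\xi).
\tag{2}
$$
Integrating over $\xi\sim Q$ yields $Qu\le Q(v_++v_-)$. ∎

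### A.2 Proof of Lemma 2

Let $w,z\sim Q^n$ be independent, and write
$$
T=A(w)-B(z)=\sum_{k=1}^nD_k,\qquad D_k=H_k-H_{k-1}.
$$
Let $\mathbb E_s[\,\cdot\,]=\mathbb E[\,\cdot\;e^{sT}]/\mathbb Ee^{sT}$. All variables are bounded, so we may differentiate under the expectation.

Fix $k$ and the values of all coordinates except $(w_k,z_k)$. Under $\mathbb E_s$, the conditional law of $(w_k,z_k)$ is $Q\otimes Q$ reweighted by $e^{sT}$. Let $\varphi(s)$ be the mean of $D_k$ under this law. Lemma 1(ii) says that $\varphi(0)\le0$.

By Lemma 1(i), each of $T$ and $D_k$ is a function of $w_k$ minus a function of $z_k$, both with values in intervals of length 1. Thus $e^{sT}$ factorizes, and $w_k,z_k$ remain independent after reweighting. Each of $T$ and $D_k$ therefore has conditional variance at most $\frac14+\frac14$. So, under the conditional law,
$$
\varphi'(s)=\operatorname{Cov}_s(D_k,T)\le\tfrac12 .
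$$
Hence $\varphi(s)\le s/2$ for $s\ge0$. This holds for all values of the fixed coordinates, so $\mathbb E_sD_k\le s/2$. Consequently
$$
\frac{d}{ds}\log\mathbb Ee^{sT}=\sum_{k=1}^n\mathbb E_sD_k\le\frac{ns}2 .
$$
Integrate from $0$ to $\lambda$, and note that $\mathbb Ee^{\lambda T}=\mathbb Ee^{\lambda A}\,\mathbb Ee^{-\lambda B}$. ∎

### A.3 Proof of Theorem 1

Let $t=3\sqrt{\log(1/\delta)/(2m)}$, so that $\delta=e^{-2mt^2/9}$. Put
$$
G=n\sup_\theta\big\{Q\ell_\theta-\widehat{\mathcal E}^{\rm rank}_{\rm tr}(\theta)\big\},
\qquad
p=\mathbb P\{G-B(Z)>nt\}.
$$
Since $\mathcal E^{\rm rank}_\varepsilon(\theta)\le Q\ell_\theta+\Delta_\varepsilon(\Theta)$, it suffices to show that $p\le\delta$.

**Step 1: Average over matchings.** Every unordered pair of indices is used equally often among the $Z_\pi$. The training loss is therefore the average over $\pi$ of the mean loss on $Z_\pi$. Taking suprema and applying Jensen's inequality gives, for $\lambda\ge0$,
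$$
G\le\frac1{m!}\sum_\pi A(Z_\pi),
\qquad
\mathbb Ee^{\lambda G}\le\mathbb Ee^{\lambda A}.
\tag{3}
$$

**Step 2: Bound the tail.** Take $\lambda=2t$. By Markov's inequality, Cauchy–Schwarz, (3), and Lemma 2,
$$
p^2\le e^{-\lambda nt}\big(\mathbb Ee^{\lambda(G-B(Z))/2}\big)^2
\le e^{-\lambda nt}\,\mathbb Ee^{\lambda G}\,\mathbb Ee^{-\lambda B}
\le e^{-\lambda nt+n\lambda^2/4}=e^{-nt^2}.
\tag{4}
$$
Thus $p\le\delta$ whenever $n\ge4m/9$. This proves the theorem for every $m\ge2$ other than $3,5,7$, which are treated next. ∎

### A.4 Proof of Theorem 1 for $m=3,5,7$

We keep the notation of A.3 and recover the loss from rounding $m/2$ down.

**The sizes 5 and 7.** We use the generalized Hölder inequality of Finner (1992). If $F_1,\dots,F_m\ge0$ are functions of $m$ independent variables and $F_j$ does not depend on the $j$-th variable, then
$$
\mathbb E\prod_jF_j\le\prod_j\big(\mathbb EF_j^{m-1}\big)^{1/(m-1)}.
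$$
Let $G_j$ be $G$ computed without observation $j$, which leaves $n$ unchanged. The training loss is the average of its $m$ leave-one-out versions, so $G\le\frac1m\sum_jG_j$. Put $\kappa=(m-1)/m$. Taking $F_j=e^{\lambda G_j/(m-1)}$ and applying (3) to each $G_j$ gives $(\mathbb Ee^{\lambda G/\kappa})^\kappa\le\mathbb Ee^{\lambda A}$.

Now apply Markov's inequality to $e^{\lambda(G-B(Z))/(1+\kappa)}$, followed by Hölder's inequality. With $\lambda=2t$,
$$
p^{1+\kappa}\le e^{-\lambda nt}\big(\mathbb Ee^{\lambda G/\kappa}\big)^\kappa\,\mathbb Ee^{-\lambda B}\le e^{-nt^2}.
$$
The ratio $n/(1+\kappa)$ is $10/9$ for $m=5$ and $21/13$ for $m=7$. In both cases it is at least $2m/9$, so $p\le\delta$.

**The size 3.** Here $n=1$. The variable $X=G-B(Z)$ is at most 1 and lies in an interval of length 2. It has $\mathbb EX\le0$ by (3) and Lemma 1(ii). Suppose $p>0$. Then $t<1$, and $X\ge t-2$ always. Hence $0\ge pt+(1-p)(t-2)$, that is, $p\le1-t/2$. Finally,
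$$
-\log(1-t/2)\ge\frac t2+\frac{t^2}8+\frac{t^3}{24}
=\frac{2t^2}3+\frac{t(1-t)(12-t)}{24}\ge\frac{2t^2}3=\log\frac1\delta .
$$
So $p\le\delta$. ∎

### A.5 Proof of Corollary 1

In both parts take $n=m$, and define $G$ and $p$ as in A.3 for an arbitrary $t>0$.

(i) The $m$ cyclic matchings $((x_i,x'_{i+j}))_{i\le m}$, with indices modulo $m$, partition the training pairs. Each has law $Q^m$. So (3) holds with these matchings in place of the $Z_\pi$, and (4) gives $p\le e^{-mt^2/2}$. Take $t=\sqrt{2\log(1/\delta)/m}$.

(ii) Repeat A.2 with $w=z=Z$, conditioning on all coordinates except $z_k$. By (2), the terms $v_-$ cancel and $D_k\le\widetilde D_k$, where $\widetilde D_k$ is the average of $Qv_+-v_+(z_k)$ over the other signs. At $s=0$, the conditional mean of $\widetilde D_k$ is zero.

As functions of $z_k$, the variables $\widetilde D_k$ and $T$ lie in intervals of lengths 1 and 2. Their conditional covariance is therefore again at most $\frac12$, and we obtain $\mathbb Ee^{\lambda T}\le e^{m\lambda^2/4}$. Here $T=G-B(Z)$, so Markov's inequality with $\lambda=2t$ gives $p\le e^{-mt^2}$. Take $t=\sqrt{\log(1/\delta)/m}$. ∎

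## Appendix B. Additional Examples

These examples justify the conventions of Section 2 and are not used in the proofs. Both use noiseless labels and the 0–1 loss.

**Tied pairs cannot simply be discarded.** Let three designs $a,b,c$ have probabilities $\frac1{2m},\frac1{2m},1-\frac1m$ and objective values $1,1,0$. Take $\varepsilon=0$ and a single surrogate with $h(a)>h(c)>h(b)$. Both $Q_\varepsilon$ and the law of a strictly ranked pair are uniform on $\{(a,c),(b,c)\}$. So the ranking error is $\frac12$, and the shift and the complexity vanish.

With probability $\frac12(1-\frac1m)^{m-1}\ge\frac1{2e}$, the data consist of one $a$ and $m-1$ copies of $c$. The training loss is then zero. Hence (1) fails for $\delta=0.1$ and large $m$.

**The pairs in $Z$ must be ranked and disjoint.** Let $x$ be uniform on $[0,1]$, with $f(x)=x$ and $\varepsilon=\frac12$. For each finite set $E$, let $h_E(x)=x$ on $E$ and $h_E(x)=\frac12$ elsewhere. Every $h_E$ has risk 1 under both pair distributions, so the shift vanishes. The training loss is zero when $E$ is the set of observed designs. For fixed $\delta$, (1) therefore requires $2\hat{\mathfrak R}_Z(\mathcal F)\ge1-o(1)$.

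Suppose the disjoint pairs are not ordered by label. Asymptotically, a quarter of them satisfy $x<\frac12<x'$, and these have loss 1 for every $E$. Thus $2\hat{\mathfrak R}_Z(\mathcal F)\le\frac34+o(1)$ with probability tending to one, and (1) fails. The order matters only when surrogate scores can tie. Otherwise, reversing a pair replaces its loss $\ell$ by $1-\ell$ and leaves the complexity unchanged.

Suppose instead that $Z$ contains all $M=\binom m2$ ranked pairs, with independent signs. A set of $N$ vectors in $[0,1]^M$ has Rademacher complexity at most $\sqrt{2\log N/M}$ (Massart, 2000). Here $N\le2^m$, so the complexity tends to zero and (1) fails again.
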